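# Ensembling versus Selecting Treatment Effect Models: Exact Minimax Factors under Bounded Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment effect model is often chosen on a randomized experiment and then used on a different population. We ask how close an analyst can come to the best of $K$ fixed candidate models in that target population, when none of the candidates need be correct. We consider Bernoulli experiments with bounded outcomes, and targets that differ from the experiment only through an unknown covariate density ratio in $[a,b]$, where $0<a<1<b$. With $\kappa=b/a$, we determine exactly the best worst-case factor by which expected squared error exceeds that of the best candidate. It is $\kappa$ for model selection, $(1+\kappa)/2$ for randomized selection with unlabeled target data, and $(1+\kappa)^2/(4\kappa)$ for ensembles. No estimator of any kind improves on the last factor. We also find the exact factor for randomized ensembles of at most $s$ models, for every $s$. A small shift therefore harms selection at first order, but harms suitable ensembles of two or more models only at second order. Finally, a one-pass algorithm that uses neither $\kappa$ nor target data attains the optimal factor for all targets at once. Its remainder has the optimal order, apart from a $\log\log n$ term, once the sample size $n$ is large relative to $\log K$.

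## 1 Introduction

The conditional average treatment effect (CATE) function $\tau(\cdot)$ tells a doctor or a company whom to treat. It is typically learned from one population and applied to another. Trial volunteers differ from future patients, and this month's users differ from next month's.

Analysts usually have many candidate CATE models and no reason to believe that any is correct. Han and Wu (2022) proposed combining the candidates by *causal stacking*. In their simulations, stacking beat even an oracle selector on most datasets. Their theory shows that stacking is asymptotically no worse than selection. Lan and Syrgkanis (2023) later obtained the optimal convergence rate with causal Q-aggregation.

Both guarantees concern the population that produced the data. There, selection also matches the best candidate in the limit, so the guarantees differ only by terms that vanish. They leave open how well we can do where the model is deployed, and whether ensembling has a lasting advantage there.

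We answer both questions for Bernoulli experiments with bounded outcomes and fixed candidates. Suppose the two populations share a CATE function, and their covariate density ratio lies in $[a,b]$ but is otherwise unknown, with $0<a<1<b$. Put $\kappa=b/a$ and $t=(\kappa-1)/(\kappa+1)$. We find the smallest $C$ for which one can guarantee

$$
\text{expected target error}\ \le\ C\times\text{target error of the best candidate}+o(1),
$$

uniformly over populations and libraries of any given size. Procedures may be randomized and may know $a$ and $b$.

| Output | No target data | Unlabeled target data |
|---|---|---|
| One candidate | $\dfrac{1+t}{1-t}$ | $\dfrac1{1-t}$ |
| Convex combination of at most $s$ candidates | root $C>1$ of $2\sqrt{\kappa C}=1+\kappa+\frac\kappa s\left(1-\frac1C\right)$ | root $C>1$ of $\left(1-\frac1C\right)\left(1-\frac1{sC}\right)=t^2$ |
| Any convex combination, or any function at all | $\dfrac1{1-t^2}$ | $\dfrac1{1-t^2}$ |

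For example, let $\kappa=2$. Selection can double the error, and unlimited unlabeled target data reduce the worst-case excess only to 50%. An ensemble that never sees the target loses at most 12.5%.

We also give one estimator that attains the last row for every $\kappa$ and every target simultaneously. When there is no shift, it retains the optimal $\log K/n$ aggregation rate. Causal stacking does not have that rate, and Q-aggregation with a fixed penalty does not have the optimal factor.

## 2 Formal Problem Statement

### 2.1 The potential outcomes framework

Individual $i$ has covariates $X_i\in\mathcal X$ and potential outcomes $Y_{0i},Y_{1i}\in[0,1]$. The CATE function is $\tau(x)=\mathbb E[Y_{1i}-Y_{0i}\mid X_i=x]\in[-1,1]$. We impose no smoothness or other structure on it.

### 2.2 Assumptions on the experiment and the target

1. The $n$ participants are i.i.d., with covariate distribution $P$.
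2. Assignments $Z_i$ are i.i.d. Bernoulli$(p)$, independently of the participants, with $p\in(0,1)$ known. We observe $X_i$, $Z_i$ and $Y_i=Z_iY_{1i}+(1-Z_i)Y_{0i}$.
3. The target has the same CATE function and covariate distribution $Q$. We write $w=dQ/dP$ when this ratio exists.
4. The analyst may also have $N\ge0$ independent covariate vectors from $Q$, without outcomes.

The effective sample size is $m=np(1-p)$.

### 2.3 The estimation problem

We are given $K\ge2$ candidate models $f_1,\dots,f_K:\mathcal X\to[-1,1]$. They are fitted on separate training data and treated as fixed. With $\|\cdot\|_Q$ the $L^2(Q)$ norm, define

$$
\Delta_Q=\min_k\|f_k-\tau\|_Q,\qquad \operatorname{Reg}_Q(\hat\tau)=\|\hat\tau-\tau\|_Q^2-\Delta_Q^2 .
$$

Fix $p$ and $0<a<1<b$. A factor $C\ge0$ is *attainable* by a class of procedures if, for every $K$, the class contains procedures with

$$
\limsup\ \sup\left\{\mathbb E\|\hat\tau-\tau\|_Q^2-C\Delta_Q^2\right\}\le0 .
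$$

The supremum is over covariate spaces, libraries of size $K$, and populations with $a\le w\le b$. The limit is as $n\to\infty$, with either $N=0$ or $N\to\infty$. The *optimal factor* is the smallest attainable one.

An *$s$-ensemble* is a possibly randomized procedure that outputs a convex combination of at most $s$ candidates. Model selection is the case $s=1$, and $s=\infty$ allows every convex combination.

## 3 Our Proposal

### 3.1 The transportable stacking algorithm

Let $\hat\mu_0,\hat\mu_1:\mathcal X\to[0,1]$ be any outcome models fitted on the training data. Like Han and Wu, we use the pseudo-outcomes of Aronow and Middleton (2013),

$$
U_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{Z_i\{Y_i-\hat\mu_1(X_i)\}}{p}-\frac{(1-Z_i)\{Y_i-\hat\mu_0(X_i)\}}{1-p},
$$

which satisfy $\mathbb E[U_i\mid X_i]=\tau(X_i)$.

The analyst may supply fixed *reference weights* $v_1,\dots,v_M:\mathcal X\to[0,1]$, with $v_1\equiv1$. These are guesses at the shape of $w$. Let $\mathcal V$ be their convex hull. The default is $M=1$.

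**Algorithm 1 (Transportable stacking).**

1. Let $J=\lceil\log_2n\rceil+2$. For each $\alpha=(k,l,j)\in[K]\times[M]\times\{2,\dots,J\}$, set
$$\eta_\alpha=2^{-j}p(1-p)/4,\qquad W_{1,\alpha}=1/(KMj^2).$$
2. For $i=1,\dots,n$, form the ensemble
$$g_i(x)=\frac{\sum_\alpha W_{i,\alpha}\,\eta_\alpha\, v_l(x)f_k(x)}{\sum_\alpha W_{i,\alpha}\,\eta_\alpha\, v_l(x)},$$
and update
$$\ell_{i,\alpha}=v_l(X_i)\{U_i-g_i(X_i)\}\{f_k(X_i)-g_i(X_i)\},\qquad W_{i+1,\alpha}=W_{i,\alpha}(1+\eta_\alpha\ell_{i,\alpha}).$$
3. Output $\hat\tau=n^{-1}\sum_{i=1}^n g_i$.

A candidate gains weight when moving toward it would correct the current residual. As a result, the final residual has almost no positive correlation with the direction to any candidate. A shift of size $t$ can raise that correlation to about $t$. The improvement in squared error that such a correlation permits is only of order $t^2$.

### 3.2 Practical recommendations

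- **Reference weights.** Include indicators of important subgroups and rescaled density ratio estimates fitted on separate data. Only the best element of $\mathcal V$ matters, and the cost is logarithmic in $M$.
- **Form of the output.** For $M=1$, the output is an ordinary convex combination of the candidates. For $M>1$, its weights depend on $x$.
- **Small ensembles.** If only $s$ models can be deployed, Appendix A.4 gives procedures with the optimal factor. Unlike Algorithm 1, they use $a$ and $b$.

## 4 Related Work

Without shift, the optimal regret against $K$ fixed models has order $\log K/n$ (Tsybakov, 2003). Selection cannot achieve this rate (Juditsky et al., 2008), and neither can least squares over the simplex (Lecué and Mendelson, 2009). Q-aggregation does (Dai et al., 2012; Lan and Syrgkanis, 2023).

Classical domain adaptation bounds are linear in a distance between the populations (Ben-David et al., 2010). Multi-group learning and multiaccuracy protect against a specified family of reweightings (Tosh and Hsu, 2022; Kim et al., 2022; Kern et al., 2024). We allow the true ratio to lie outside the family and find the worst-case cost of that error. Amortila et al. (2024) study covariate shift when misspecification is small in supremum norm, whereas our benchmark is the target error itself. Kostin et al. (2026) aggregate models using labeled target data. Exact approximation factors are known for other criteria, in density estimation (Bousquet et al., 2019) and for proper learners in misspecified regression (Li et al., 2026).

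Several of our tools are borrowed:

- The constant $(1+\kappa)^2/(4\kappa)$ is familiar from the Kantorovich and Wielandt inequalities (Horn and Johnson, 2013, §7.4) and from least squares with incorrect weights (Tukey, 1948). Our inequality (4) is a form of Wielandt's, and the resulting bound for a population least-squares projection is classical.
- The update in Algorithm 1 comes from second-order prediction with expert advice (Cesa-Bianchi et al., 2007; Gaillard et al., 2014; Koolen and van Erven, 2015). Its conversion to a risk bound is close to Wintenberger (2017). The property it enforces is a one-sided version of forecast encompassing (Chong and Hendry, 1986).
- Our small ensembles combine Q-aggregation, Maurey's sampling argument (Pisier, 1981), and pseudo-labeling of target covariates (Wang, 2023).
- Our lower bounds hide structure in a fine partition, as in Robins and Ritov (1997) and Ben-David and Urner (2012).

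To our knowledge, the minimax optimality of the Kantorovich factor among all estimators, the matching finite-sample bounds, and the exact dependence on ensemble size and target data are new.

## 5 Theoretical Analysis

All results assume the setting of Section 2. For finite measures, write $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

**Theorem 1 (Finite-sample bound).** *For any $\delta\in(0,1)$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies both of the following.*

*(a) For every $v\in\mathcal V$, every $0<a\le b$, and every $Q$ with $av\le dQ/dP\le bv$,*

$$
\operatorname{Reg}_Q(\hat\tau)\le\left(\frac{\kappa-1}{2\sqrt\kappa}\,\Delta_Q+12\sqrt{\frac{b\log(KMJ^2/\delta)}{m}}\right)^2,\qquad \kappa=\frac ba .
$$

*(b) For every $v\in\mathcal V$, every $c>0$, and every $Q$, with no overlap condition,*

$$
\operatorname{Reg}_Q(\hat\tau)\le36\,d_H^2(Q,\,cvP)+\frac{64\,c\log(4KM/\delta)}{m}.
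$$

The bound in (a) has a matching converse. Let $\pi=2\min(1-a,b-1)/(b-a)$ when $a<1<b$, and let $\pi=1$ when $a=b=1$.

**Theorem 2 (Lower bound for all estimators).** *Suppose that $0<a<1<b$ or $a=b=1$. Let $\log K\le\pi m$ and $0\le\Delta\le\sqrt{\pi a}/4$. For every $N$ and every estimator, even one that knows $P$, $a$ and $b$, there is an instance with $K$ candidates, $a\le w\le b$ and $\Delta_Q=\Delta$ for which*

$$
\mathbb E\operatorname{Reg}_Q(\hat\tau)\ge\left(1-K^{-1/2}\right)\left(\frac{\kappa-1}{2\sqrt\kappa}\,\Delta+\frac1{10}\sqrt{\frac{b\log K}{m}}\right)^2 .
$$

**Theorem 3 (Exact factors for every ensemble size).** *Fix $0<a<1<b$ and $s\in\{1,2,\dots,\infty\}$, with $1/\infty=0$. Let $\kappa=b/a$ and $t=(\kappa-1)/(\kappa+1)$.*

*(a) Without target data, the optimal factor for $s$-ensembles is the unique $D_s>1$ satisfying*

$$
2\sqrt{\kappa D_s}=1+\kappa+\frac\kappa s\left(1-\frac1{D_s}\right). \tag{1}
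$$

*(b) With unlabeled target data, it is the unique $C_s>1$ satisfying*

$$
(C_s-1)(C_s-1/s)=t^2C_s^2 . \tag{2}
$$

*(c) Among all procedures, with or without unlabeled target data, the optimal factor is $C_\infty=D_\infty=(1+\kappa)^2/(4\kappa)$.*

*The remainder can be taken to be $c_{a,b}\sqrt{\log K/m}$ in (a) and (c), and $c_{a,b}\sqrt{\log K/\min(m,N)}$ in (b), where $c_{a,b}$ depends only on $a$ and $b$.*

The proofs are in the appendix. Several points deserve comment.

- **Optimality of the remainder.** For $M=1$, Theorems 1(a) and 2 have the same coefficient on $\Delta_Q$ as $K\to\infty$. For fixed $\delta$, their sampling terms have the same order whenever $K\ge\log n$. Without shift, Theorem 1(b) gives order $\log K/m$ for every $K$.

- **Two chances to be right.** The first term in Theorem 1(a) multiplies the error of the reference weight by the error of the best candidate. It vanishes if either is correct.

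- **Two models change the order of the loss.** As $t\to0$, we have $D_1=1+2t+O(t^2)$ and $C_1=1+t+O(t^2)$. For $s\ge2$, both factors equal $1+t^2/(1-1/s)+O(t^3)$.

- **Unrestricted shifts.** Theorem 1(b) is quadratic in Hellinger distance. Take $[a,b]=[1-t,1+t]$ with $t\le1/2$, so that $d_H(Q,P)\le t$. Theorem 2 shows that regret of order $t^2$ is unavoidable. Appendix A.4 shows that selection suffers regret of order $t$.

- **Oracle selection.** The lower bound in Theorem 3(b) persists if $\tau(X_i)$ is revealed for every participant. It therefore covers the oracle selector in Han and Wu's simulations.

- **Earlier ensembles.** For $s=\infty$, the procedure proving Theorem 3(a) is causal stacking, which therefore has the optimal factor. Q-aggregation with a fixed penalty $\nu\in(0,1)$ does not (Appendix A.5).

- **Selection on unobservables.** Theorem 1 also holds when $P$ and $Q$ are laws of $(X,Y_0,Y_1)$, so that participation may depend on potential outcomes. Errors must then be measured against the individual effect $Y_1-Y_0$ in place of $\tau(X)$.

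## 6 Numerical Comparison

The table evaluates (1) and (2). Its entries are worst-case factors computed from the formulas; we ran no simulations.

| Models deployed | $D_s$, $\kappa=2$ | $C_s$, $\kappa=2$ | $D_s$, $\kappa=4$ | $C_s$, $\kappa=4$ |
|---|---|---|---|---|
| 1 | 2.00 | 1.50 | 4.00 | 2.50 |
| 2 | 1.31 | 1.23 | 2.37 | 1.94 |
| 5 | 1.17 | 1.16 | 1.79 | 1.69 |
| Unrestricted | 1.125 | 1.125 | 1.5625 | 1.5625 |

At both shift sizes, allowing a second model is worth more than giving a selector unlimited target covariates.

## 7 Discussion

Under bounded covariate shift, ensembling has a worst-case advantage over selection that no amount of experimental data removes. Unlabeled target data improve the optimal factor for every finite ensemble size, but do not improve it for unrestricted ensembles.

The lower bounds use CATE functions and density ratios that are too irregular to learn. With more structure one can do better, and Theorem 1 does so when that structure is captured by the reference weights. We have not treated completely randomized designs. We also leave open whether small ensembles can attain their optimal factors without knowing $a$ and $b$.

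## A Proofs

Write $q=p(1-p)\le1/4$. The inverse-probability terms in $U$ together have magnitude at most $1/q$ and conditional second moment at most $1/p+1/(1-p)=1/q$. Hence, for any $g:\mathcal X\to[-1,1]$,

$$
|U-g(X)|\le2+\frac1q\le\frac3{2q},\qquad \mathbb E[\{U-g(X)\}^2\mid X]\le4+\frac1q\le\frac2q . \tag{3}
$$

Put $t=(b-a)/(b+a)$ and $\lambda=2ab/(a+b)$. Then

$$
\frac\lambda b=1-t,\qquad\frac\lambda a=1+t,\qquad\frac{t^2}{1-t^2}=\frac{(\kappa-1)^2}{4\kappa},\qquad\frac{2\lambda}{1-t^2}=a+b .
$$

If $av\le w\le bv$, the first two identities give $|w-\lambda v|\le tw$. By Cauchy–Schwarz, all bounded functions $g,h$ therefore satisfy

$$
\langle g,h\rangle_Q\le\lambda\,\mathbb E_P[vgh]+t\|g\|_Q\|h\|_Q . \tag{4}
$$

### A.1 Proof of Theorem 1

**Step 1: a guarantee in the experimental population.** Let $\beta_j=2^{-j}$ and $\varepsilon_j=8\log(KMj^2/\delta)/(m\beta_j)$. We claim that, with probability at least $1-\delta$,

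$$
\mathbb E_P\!\left[v\left\{(\tau-\hat\tau)(f_k-\hat\tau)-\beta_j(f_k-\hat\tau)^2\right\}\right]\le\varepsilon_j \tag{5}
$$

for all $k$, all $v\in\mathcal V$ and all $2\le j\le J$.

By (3), $|\eta_\alpha\ell_{i,\alpha}|\le3/16$, so the weights stay positive. The definition of $g_i$ gives $\sum_\alpha W_{i,\alpha}\eta_\alpha\ell_{i,\alpha}=0$. The total weight is therefore constant, and it is initially at most one. Thus

$$
\prod_{i=1}^n(1+\eta_\alpha\ell_{i,\alpha})\le1/W_{1,\alpha}. \tag{6}
$$

Fix $\alpha=(k,l,j)$ and define

$$
\Psi(g)=\mathbb E_P\!\left[v_l\left\{(\tau-g)(f_k-g)-\beta_j(f_k-g)^2\right\}\right].
$$

This functional is convex because $\beta_j<1$. Let $\mathbb E_i$ denote expectation given the first $i-1$ observations. By (3) and $v_l^2\le v_l$,

$$
\mathbb E_i\ell_{i,\alpha}-2\eta_\alpha\mathbb E_i\ell_{i,\alpha}^2\ge\Psi(g_i).
$$

Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, it follows that

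$$
\mathbb E_i(1+\eta_\alpha\ell_{i,\alpha})^{-1}\le e^{-\eta_\alpha\Psi(g_i)}.
$$

Iterating and applying (6) gives $\mathbb E\exp\{\eta_\alpha\sum_i\Psi(g_i)\}\le1/W_{1,\alpha}$. By the inequalities of Jensen and Markov, outside an event of probability $\delta W_{1,\alpha}$,

$$
\Psi(\hat\tau)\le\frac1n\sum_i\Psi(g_i)\le\frac{\log\{1/(\delta W_{1,\alpha}^2)\}}{n\eta_\alpha}\le\varepsilon_j .
$$

A union bound proves (5) for $v_1,\dots,v_M$, and linearity extends it to $\mathcal V$. The remaining steps are deterministic.

**Step 2: transfer to the target.** Let $f_k$ be the best candidate under $Q$. Fix $j$, write $\beta=\beta_j$, and put

$$
h=f_k-\hat\tau,\qquad u=\tau-\hat\tau-\beta h .
$$

Then (5) reads $\mathbb E_P[vuh]\le\varepsilon_j$. With $x=\|u\|_Q$ and $y=\|h\|_Q$, inequality (4) gives $\langle u,h\rangle_Q\le txy+\lambda\varepsilon_j$.

We have $\tau-\hat\tau=u+\beta h$ and $\tau-f_k=u-(1-\beta)h$. Completing squares in $y$ yields

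$$
\operatorname{Reg}_Q(\hat\tau)=2\langle u,h\rangle_Q-(1-2\beta)y^2\le\frac{t^2x^2}{1-2\beta}+2\lambda\varepsilon_j
$$

and

$$
\Delta_Q^2=x^2-2(1-\beta)\langle u,h\rangle_Q+(1-\beta)^2y^2\ge(1-t^2)x^2-2\lambda\varepsilon_j .
$$

Set $A=(\kappa-1)\Delta_Q/(2\sqrt\kappa)$ and $\Gamma^2=b\log(KMJ^2/\delta)/m$. Eliminate $x$ and use $(1-2\beta)^{-1}\le1+4\beta\le2$ to obtain

$$
\operatorname{Reg}_Q(\hat\tau)\le\frac{A^2+(a+b)\varepsilon_j}{1-2\beta}\le A^2+4\beta A^2+\frac{32\Gamma^2}\beta . \tag{7}
$$

**Step 3: choice of $j$.** Regret is at most 4, so we may assume $A\le2$.

If $A\le8\Gamma$, take $\beta=1/4$. Then (7) is at most $A^2+8A\Gamma+128\Gamma^2$.

Otherwise, take the power of two $\beta\in[2\Gamma/A,4\Gamma/A)$. It is at most $1/4$. Also $b\ge1$, because $1=\mathbb E_Pw\le b$, and so $\beta\ge\Gamma\ge n^{-1/2}\ge2^{-J}$. This choice is therefore on the grid, and (7) is at most $A^2+24A\Gamma$.

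Both bounds are at most $(A+12\Gamma)^2$, proving (a).

**Step 4: unrestricted targets.** Let $P'=cvP$, define $f_k$ and $h$ as in Step 2, and put $\psi=(\tau-\hat\tau)^2-(\tau-f_k)^2$. Then $|\psi|\le4$ and $|\psi|\le4|h|$. Inequality (5) with $j=2$ gives

$$
\int\psi\,dP'\le2c\varepsilon_2-\tfrac12\|h\|_{P'}^2 .
$$

Now use the identity $dQ-dP'=(\sqrt{dQ}-\sqrt{dP'})^2+2\sqrt{dP'}(\sqrt{dQ}-\sqrt{dP'})$. With $d_H=d_H(Q,P')$, it gives

$$
\int\psi\,(dQ-dP')\le4d_H^2+8\|h\|_{P'}d_H\le36d_H^2+\tfrac12\|h\|_{P'}^2 .
$$

Adding the two displays proves (b). $\square$

The left side of (5) is unchanged if $\tau(X)$ is replaced by $Y_1-Y_0$. Steps 2–4 then apply to laws of $(X,Y_0,Y_1)$, which proves the last remark of Section 5.

### A.2 A lemma for the lower bounds

A *latent problem* has a finite-valued visible covariate $X_0$ and an independent hidden variable $T$, uniform on $[0,1)$. The candidates depend only on $X_0$. Hypothesis $k\in[K]$ specifies an effect $\tau^{(k)}(X_0,T)\in[-\frac12,\frac12]$ and a density ratio $w^{(k)}(X_0,T)\in[a,b]$ with mean one.

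If $p\le1/2$, we take $Y_0=1/2$ and $Y_1\sim\text{Bernoulli}(1/2+\tau^{(k)})$. Otherwise, we take $Y_1=1/2$ and $Y_0\sim\text{Bernoulli}(1/2-\tau^{(k)})$. The analyst never observes $T$, in either sample. A function $g$ of $X_0$ has loss

$$
R_k(g)=\mathbb E\left[w^{(k)}\{g(X_0)-\tau^{(k)}\}^2\right].
$$

The next lemma turns such a problem into instances of Section 2, in which all covariates are observed.

**Lemma 4.** *Fix a latent problem, sample sizes $n,N$, and $\zeta>0$. There are instances of Section 2, indexed by $k$ and a random parameter $\omega$, with a common $P$, with $a\le w\le b$, and with $\|f_j-\tau\|_Q^2=R_k(f_j)$ for all $j$. For every estimator $\hat\tau$ there is a randomized latent estimator $\tilde g$ such that, for every $k$,*

$$
\mathbb E_\omega\mathbb E_{k,\omega}\|\hat\tau-\tau\|_Q^2\ge\mathbb E_kR_k(\tilde g)-\zeta .
$$

*If $\hat\tau$ is an $s$-ensemble, so is $\tilde g$.*

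*Proof.* Let $X=(X_0,\xi)$, with $\xi$ independent of $X_0$ and uniform on $[0,1)$ under $P$. Split $[0,1)$ into $L$ equal cells. Draw $\omega_0,\dots,\omega_{L-1}$ independently and uniformly from $[0,1)$, and define

$$
T_\omega(\xi)=(L\xi+\omega_{\lfloor L\xi\rfloor})\bmod1 .
$$

Instance $(k,\omega)$ has effect $\tau^{(k)}(X_0,T_\omega(\xi))$ and ratio $w^{(k)}(X_0,T_\omega(\xi))$. For each $\omega$, the variable $T_\omega(\xi)$ is uniform within every cell under $P$. The candidates therefore have the stated errors. Under both $P$ and $Q$, the cell is uniform and independent of $(X_0,T_\omega(\xi))$.

Clip $\hat\tau$ to $[-1,1]$. This does not increase its error and leaves ensembles unchanged.

Let $n'=n+N$. With probability at least $1-n'^2/L$, all observations occupy different cells. Condition on this event and average over $\omega$. The positions within cells are then i.i.d. uniform and independent of the latent data. A latent estimator can thus simulate the full data without knowing $k$, by appending distinct random cells and uniform positions. Let it run $\hat\tau$ on these data and return $\tilde g(x_0)=\int_0^1\hat\tau(x_0,\xi)\,d\xi$.

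Given the data, the shifts $\omega_c$ of unoccupied cells remain uniform. Such a cell contributes $\int_{\text{cell}}R_k(\hat\tau(\cdot,\xi))\,d\xi$ to the expected error. Since $0\le R_k\le4$ and $R_k$ is convex, the unoccupied cells together contribute at least $R_k(\tilde g)-4n'/L$.

The unconditional expected error is therefore at least $\mathbb E_kR_k(\tilde g)-8n'^2/L$. Take $L$ large. $\square$

The proof is unchanged if each participant's value of $\tau$ is revealed in both problems.

### A.3 Proof of Theorem 2

**Construction.** Let $X_0=(I,\chi)$, where $I\sim\text{Bernoulli}(\pi)$ and $\chi$ is independent and uniform on $\{-1,1\}^K$. Let $\sigma=1$ if $T<1/2$ and $\sigma=-1$ otherwise. Put $\bar w=(a+b)/2$.

On $\{I=1\}$, set $w=\bar w(1+t\sigma)\in\{a,b\}$. On $\{I=0\}$, set $w=a$ if $\bar w\ge1$ and $w=b$ otherwise. The definition of $\pi$ makes $\mathbb Ew=1$. This ratio does not depend on $k$, so target covariates carry no information about $k$.

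For $\rho,\epsilon\in[0,1/4]$ and $u\in[0,1]$, take

$$
\tau^{(k)}=I\chi_k(\rho\sigma+\epsilon),\qquad f_j=uI\chi_j .
$$

In the target, given $I=1$, the sign $\sigma$ has mean $t$ and is independent of $\chi$. Hence

$$
R_k(g)\ge\pi\bar w\left[\rho^2(1-t^2)+\mathbb E_\chi\{g(1,\chi)-(\rho t+\epsilon)\chi_k\}^2\right], \tag{8}
$$

with equality if $g$ vanishes on $\{I=0\}$. Choose

$$
\epsilon^2=\frac{\log K}{44\pi m},\qquad\rho^2=\frac{\Delta^2}{\pi\bar w(1-t^2)},\qquad u=\rho t+\epsilon .
$$

The assumptions give $\epsilon,\rho\le1/4$, because $\bar w(1-t^2)=\lambda\ge a$. Under hypothesis $k$, the best candidate is $f_k$, with error $\Delta^2$.

**Bayes regret.** Give $k$ the uniform prior and let $\Pi$ be its posterior. The $\chi_k$ are orthonormal, so by (8) every latent estimator has average regret at least

$$
\pi\bar w\,u^2\Big(1-\mathbb E\sum_k\Pi_k^2\Big). \tag{9}
$$

Let $\mathbb E_0$ refer to the latent data when $\epsilon=0$. Let $\Lambda_k$ be the likelihood ratio of hypothesis $k$ against that law. The arithmetic–harmonic mean inequality gives

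$$
\mathbb E\sum_k\Pi_k^2=\frac1K\,\mathbb E_0\frac{\sum_k\Lambda_k^2}{\sum_j\Lambda_j}\le\frac1{K^3}\sum_{j,k}\mathbb E_0\frac{\Lambda_k^2}{\Lambda_j}.
$$

A participant affects these ratios only if $I=1$ and the participant is in the arm with random outcomes. This has probability $\pi\min(p,1-p)\le2\pi q$. Such a participant contributes a factor $1+2\epsilon S_k$ to $\Lambda_k$, where $S_1,\dots,S_K$ are independent fair signs under $\mathbb E_0$. For $j\ne k$,

$$
\mathbb E_0\frac{(1+2\epsilon S_k)^2}{1+2\epsilon S_j}=\frac{1+4\epsilon^2}{1-4\epsilon^2}\le1+11\epsilon^2 ,
$$

and for $j=k$ the expectation is one. Thus $\mathbb E_0[\Lambda_k^2/\Lambda_j]\le\exp(22\pi m\epsilon^2)=\sqrt K$. It follows that (9) is at least

$$
\left(1-K^{-1/2}\right)\left(\frac{t\Delta}{\sqrt{1-t^2}}+\sqrt{\frac{\bar w\log K}{44m}}\right)^2 .
$$

Since $\bar w/44>b/100$, this strictly exceeds the claimed bound. Apply Lemma 4 with $\zeta$ smaller than the difference, and choose an instance whose regret is at least the average. $\square$

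### A.4 Proof of Theorem 3

**The roots.** The function $(1-1/C)(1-1/(sC))$ increases strictly from 0 to 1 on $[1,\infty)$. Hence (2) has a unique root above one, and $C_s\le C_1=(1+\kappa)/2$.

For (1), consider $F(x)=2\sqrt\kappa\,x-1-\kappa-(\kappa/s)(1-x^{-2})$. This function is convex, with $F(1)<0$ and $F(\sqrt\kappa)=(\kappa-1)(1-1/s)\ge0$. So (1) has a unique root above one, and $D_s\le\kappa$.

**Common ingredients of the upper bounds.** For $\theta$ in the simplex and a covariate law $G$, put

$$
f_\theta=\sum_j\theta_jf_j,\qquad V_G(\theta)=\sum_j\theta_j\|f_j-f_\theta\|_G^2 .
$$

The derivative of $V_G$ at $\theta$ toward vertex $k$ is $\|f_k-f_\theta\|_G^2-V_G(\theta)$.

Both procedures compute a vector $\hat\theta$, draw $s$ candidates independently from it, and output their average. For $s=\infty$ they output $f_{\hat\theta}$. Given the data, the expected target error is

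$$
\mathcal E=\|f_{\hat\theta}-\tau\|_Q^2+V_Q(\hat\theta)/s .
$$

Let $P_n$ and $Q_N$ be the empirical laws of the two samples. Let $e_n$ be the largest absolute deviation between the sample and population means of $Uf_j$ and $f_jf_k$ in the experiment. Define $e'_N$ likewise for $f_jf_k$ in the target.

We use the standard maximal form of Bernstein's inequality. For $R$ functions with second moments at most $\varsigma^2$ and magnitudes at most $B$, the expected largest deviation is at most a universal constant times $\varsigma\sqrt{\log(2R)/n}+B\log(2R)/n$. We may assume that $\log K\le m$, and in (b) that $\log K\le N$, since all errors are at most 4. Then (3) gives

$$
\mathbb Ee_n\lesssim\sqrt{\log K/m},\qquad\mathbb Ee'_N\lesssim\sqrt{\log K/N}.
$$

By bilinearity, $e_n$ and $e'_N$ control, up to universal constants and uniformly over the simplex, the sampling errors in the first-order conditions below.

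**Upper bound in (a).** Write $D=D_s$, $\mu=\sqrt{Dab}$ and $\gamma_w=(Dw-\mu)/\{(D-1)w\}$. Equation (1) says that $2\mu-(1-1/D)b/s=a+b$. Completing the square in $r$ gives, for all real $r,d$ and all $w>0$,

$$
w\{r^2-D(r-d)^2\}-2\mu rd+\frac bsd^2=-(D-1)w(r-\gamma_wd)^2-\frac{D(w-a)(b-w)}{(D-1)w}\,d^2 . \tag{10}
$$

The right side is nonpositive for $w\in[a,b]$.

Let $\hat\theta$ minimize $\mu\|U-f_\theta\|_{P_n}^2+(b/s)V_{P_n}(\theta)$ over the simplex. Apply (10) with $r=\tau-f_{\hat\theta}$ and $d=f_k-f_{\hat\theta}$, integrate under $P$, and use $V_Q\le bV_P$. For every $k$,

$$
\mathcal E-D\|f_k-\tau\|_Q^2\le2\mu\langle r,d\rangle_P-\frac bs\left\{\|d\|_P^2-V_P(\hat\theta)\right\}.
$$

The empirical version of the right side, with $U$ replacing $\tau$, is minus the derivative of the objective toward vertex $k$. It is therefore nonpositive. Hence $\mathcal E\le D\Delta_Q^2+c_{a,b}\,e_n$.

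**Upper bound in (b).** Write $C=C_s$. Let $g$ be the causal stacking fit, which minimizes $\|U-f_\theta\|_{P_n}^2$ over the simplex. Then let $\hat\theta$ minimize

$$
C(1-t^2)\|f_\theta-g\|_{Q_N}^2-2C\lambda\langle U-g,f_\theta-g\rangle_{P_n}+V_{Q_N}(\theta)/s . \tag{11}
$$

Put $r=\tau-g$, $h=f_{\hat\theta}-g$, $d=f_k-f_{\hat\theta}$ and $y=(C-1)h+Cd$. Expanding squares,

$$
\mathcal E-C\|f_k-\tau\|_Q^2=-(C-1)\|r\|_Q^2+2\langle r,y\rangle_Q+\|h\|_Q^2-C\|h+d\|_Q^2+V_Q(\hat\theta)/s .
$$

By (4) with $v\equiv1$,

$$
2\langle r,y\rangle_Q\le2\lambda\langle r,y\rangle_P+(C-1)\|r\|_Q^2+\frac{t^2}{C-1}\|y\|_Q^2 .
$$

By (2), the last term equals $t^2(C-1)\|h\|_Q^2+2t^2C\langle h,d\rangle_Q+(C-1/s)\|d\|_Q^2$. Substitute, and discard the nonpositive term $-(1-t^2)(C-1)\|h\|_Q^2$. This gives

$$
\begin{aligned}
\mathcal E-C\|f_k-\tau\|_Q^2\le{}&2\lambda(C-1)\langle r,h\rangle_P\\
&-\left[2C(1-t^2)\langle h,d\rangle_Q-2C\lambda\langle r,d\rangle_P+\frac{\|d\|_Q^2-V_Q(\hat\theta)}s\right].
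\end{aligned}
$$

The empirical version of $\langle r,h\rangle_P$ is nonpositive, by optimality of $g$. The empirical version of the bracket is the derivative of (11) toward vertex $k$, so it is nonnegative. Hence $\mathcal E\le C\Delta_Q^2+c_{a,b}(e_n+e'_N)$.

**Lower bound in (a), for finite $s$.** Since $1<D\le\kappa$, we have $\gamma_a\le0<\gamma_b$. There is therefore a function $W(T)\in\{a,b\}$ with $\mathbb E\gamma_W=0$. Choose $\phi\in(0,1]$ with $|\gamma_a|\phi\le1/2$ and $\gamma_b\phi\le1/2$.

The right side of (10) vanishes at $(w,r,d)=(W,\gamma_W\phi,\phi)$. Taking expectations gives

$$
\mathbb E[W\gamma_W^2]\,\phi^2+\frac bs\phi^2=D\,\mathbb E[W(\gamma_W-1)^2]\,\phi^2 . \tag{12}
$$

Let $X_0\in\{0,1,\dots,K\}$ give mass $\pi'/K$ to each nonzero value, and let $f_j=\phi\mathbf 1\{X_0=j\}$. Under hypothesis $k$, set

$$
(\tau^{(k)},w^{(k)})=\begin{cases}(\gamma_W\phi,\ W)&\text{if }X_0=k,\\(0,\ b)&\text{if }X_0\notin\{0,k\},\\(0,\ w_0)&\text{if }X_0=0,\end{cases}
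$$

where $w_0$ makes the mean ratio one. For small $\pi'>0$ we have $w_0\in[a,b]$, because $a<1<b$.

Since $\mathbb E[\tau^{(k)}\mid X_0]=0$, the law of the experimental data does not depend on $k$. For uniform $k$, the weight vector $\theta$ of an $s$-ensemble therefore has $\theta_k=0$ with probability at least $1-s/K$. On that event, $\|\theta\|_2^2\ge1/s$ and (12) give

$$
R_k(f_\theta)=\frac{\pi'\phi^2}K\left\{\mathbb E[W\gamma_W^2]+b\|\theta\|_2^2\right\}\ge D\,R_k(f_k).
$$

Here $R_k(f_k)$ is positive and does not depend on $k$ or $n$. By Lemma 4, no factor below $(1-s/K)D$ is attainable. Let $K\to\infty$.

**Lower bound in (b), for finite $s$.** Use the construction of A.3 with $\epsilon=0$, $\rho=1/4$ and $u=\rho\phi$, where $\phi=(C-1)/(Ct)$. By (2), $\phi^2=(C-1)/(C-1/s)\le1$.

The law of the latent data does not depend on $k$, even if the participants' values of $\tau$ are revealed. The equality case of (8) gives

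$$
R_k(f_\theta)=\pi\bar w\rho^2\left(1-2t\phi\theta_k+\phi^2\|\theta\|_2^2\right).
$$

For uniform $k$, every $s$-ensemble therefore satisfies

$$
\frac{\mathbb ER_k(f_\theta)}{R_k(f_k)}\ge\frac{1-2t\phi/K+\phi^2/s}{1-2t\phi+\phi^2}.
$$

As $K\to\infty$, the right side tends to $C$, because

$$
C(1-2t\phi+\phi^2)-(1+\phi^2/s)=(C-1)-2Ct\phi+(C-1/s)\phi^2=0 .
$$

Again $R_k(f_k)$ is positive and does not depend on $k$, $n$ or $N$, so Lemma 4 rules out every factor below $C$.

For $s=1$ we have $\phi=1$, and the average latent regret is at least $\pi\bar w\,t(1-1/K)/8$. This is the first-order loss quoted in Section 5.

**Part (c) and the case $s=\infty$.** Setting $1/s=0$ in (1) and (2) gives $D_\infty=C_\infty=(1+\kappa)^2/(4\kappa)$. The upper bound in (a) attains this factor with a convex combination and no target data.

Conversely, fix $\Delta>0$ in Theorem 2. No procedure attains a factor below $1+(1-K^{-1/2})(\kappa-1)^2/(4\kappa)$. Letting $K\to\infty$ completes the proof. $\square$

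### A.5 Q-aggregation with a fixed penalty

For a fixed library, the limiting Q-aggregation objective is $\|f_\theta-\tau\|_P^2+\nu V_P(\theta)$, with $\nu\in(0,1)$. Let $X$ be a fair sign under $P$, and let $w=1+tX$. Put $\phi=2t/(2-\nu)$, and take

$$
\tau=\tfrac14\left(X+\tfrac{\nu\phi}2\right),\qquad f_1\equiv0,\qquad f_2\equiv\tfrac\phi4 .
$$

The objective equals a constant plus $(1-\nu)\phi^2\theta_2^2/16$, so Q-aggregation converges to $f_1$. In the target, $\tau$ has mean $\phi/4$ and variance $(1-t^2)/16$. The limiting error ratio is therefore

$$
\frac{\|f_1-\tau\|_Q^2}{\|f_2-\tau\|_Q^2}=1+\frac4{(2-\nu)^2}\cdot\frac{t^2}{1-t^2}>\frac1{1-t^2}. \qquad\square
$$
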